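# A short proof of an $\Omega(\sqrt n)$ lower bound for infeasible-start interior-point methods with exact Newton directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The note [1] exhibits a strictly feasible linear program in $n$ variables, for even $n\ge8$ and a given accuracy $\varepsilon$, on which an infeasible-start interior-point method needs $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ Newton directions. The bound concerns exact, scalar-centered directions from the all-ones start, with positivity and a residual condition maintained along every step. We give a shorter proof for the same instance and the same class of methods. The two-sided positivity certificate of [1], and the product estimate that follows it, are replaced by one induction on a scalar ratio. The inductive step is the addition formula for $\tanh$. The argument also gives $\sqrt n/4$ in place of the factor $\sqrt n/8$. The only outside result used is LP duality.

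## 1 Main theorem and scope

We work with the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1}$$

where $x,s\in\mathbb R^n$. The residuals are $r_p=Ax-b$ and $r_d=A^Ty+s-c$. Put $r=(r_p,r_d)$ and $\mu=x^Ts/n$. A *call* at a point with $x,s>0$ chooses a real number $\theta$ and returns the exact solution of

$$A\Delta x=-r_p,\qquad A^T\Delta y+\Delta s=-r_d,\qquad s\circ\Delta x+x\circ\Delta s=\theta\mathbf 1-x\circ s.\tag{2}$$

Here $\circ$ is the componentwise product. The method then moves to

$$x^+=x+\alpha_P\Delta x,\qquad (y^+,s^+)=(y,s)+\alpha_D(\Delta y,\Delta s).\tag{3}$$

The real numbers $\theta,\alpha_P,\alpha_D$ may be selected by any rule, including a randomized one that sees all the data and all earlier steps. As in [1], a run is *legal and connected* if

$$x,s>0,\qquad \frac{\|r\|_2}{\|r^0\|_2}\le\frac{\mu}{\mu_0}\tag{4}$$

holds on the whole segment between any two consecutive iterates. Here $r^0$ and $\mu_0$ are the initial values.

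**Theorem 1.1** ([1, Theorem 1.1], with a better constant)**.** *Let $n=2p\ge8$ be even and let $\varepsilon\in(0,1)$. Take the matrix $A$ of Section 2, which satisfies $AA^T=2I$, and put*

$$\lambda=\frac{\varepsilon}{8n},\qquad b=\lambda A\mathbf 1,\qquad c=\lambda\mathbf 1.\tag{5}$$

*(a) Both problems in (1) are strictly feasible, and there is an optimal triple with $0\le x^*,s^*\le\mathbf 1$. The start $(x^0,y^0,s^0)=(\mathbf 1,0,\mathbf 1)$ is perfectly centered, with $\mu_0=1$, $r_p^0\ne0$ and $r_d^0\ne0$.*

*(b) If a legal connected run of (2)–(3) from this start reaches $\mu\le\varepsilon$ using $K$ calls, then*

$$K>\frac n4\qquad\text{or}\qquad K\ge\frac{\sqrt n}{4}\Big(1-\frac1{4n}\Big)\log\frac1\varepsilon.\tag{6}$$

*In particular,*

$$K>\min\Big\{\frac n4,\ \frac{\sqrt n}{8}\Big(1-\frac1{4n}\Big)\log\frac1\varepsilon\Big\}.$$

The instance depends only on $n$ and $\varepsilon$. It therefore serves for all methods in the model and for every outcome of their random choices.

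## 2 The matrix and its tail equations

For $1\le j\le p$ let $m_j=p-j+1$, the number of indices from $j$ to $p$. Define vectors in $\mathbb R^p$ by

$$h_0=\frac{\mathbf 1}{\sqrt p},\qquad h_j=\frac{(e_j+\dots+e_p)-m_je_j}{\sqrt{m_jm_{j+1}}}\quad(1\le j<p).$$

These are unit vectors. For $j\ge1$, the vector $h_j$ has sum zero and is supported on $\{j,\dots,p\}$, where each of $h_0,\dots,h_{j-1}$ is constant. Hence $Q=[h_0,\dots,h_{p-1}]$ is orthogonal. The matrix of [1] is

$$A=\tfrac1{\sqrt2}\,\big[\,Q^T-I,\ \ Q^T+I\,\big].$$

Let $J$ exchange the two halves of a vector in $\mathbb R^n$. From $Q^TQ=I$ and $Q^T\mathbf 1=\sqrt p\,e_1$ we get

$$AA^T=2I,\qquad AJA^T=0,\qquad A\mathbf 1=\sqrt n\,e_1.\tag{7}$$

Write any $z\in\mathbb R^n$ as $z=(w+u,\,w-u)$ with $w,u\in\mathbb R^p$. Thus $w_i$ is the *average* and $u_i$ the *imbalance* of pair $i$, which consists of coordinates $i$ and $p+i$. The map $J$ fixes $w$ and negates $u$, and $z\ge0$ means $|u_i|\le w_i$ for all $i$. Put $W_j=w_j+\dots+w_p$, and let $\bar z=W_1/p$ denote the mean of $z$.

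Since $Az=\sqrt2\,(Q^Tw-u)$, the rows of the system $Az=aA\mathbf 1$ read

$$W_1-\sqrt p\,u_1=pa,\tag{8}$$

$$W_j-m_jw_j=\sqrt{m_jm_{j+1}}\;u_{j+1}\qquad(1\le j<p).\tag{9}$$

Define the linear spaces

$$L=\{z: Az\in\mathbb R A\mathbf 1\},\qquad L_k=\{z\in L: u_i=0\text{ for all }i>k\}.$$

By (9), for $z\in L$ we have $u_{j+1}=0$ exactly when $w_j$ is the mean of $w_j,\dots,w_p$. Working down from the last index gives, for $z\in L$ and $1\le j\le p$,

$$w_j=\dots=w_p\quad\Longleftrightarrow\quad u_{j+1}=\dots=u_p=0.\tag{10}$$

In particular, a vector in $L_k$ takes a single value on all coordinates of the pairs $i>k$.

The dual slack satisfies the same equations after a swap. Indeed, $AJA^T=0$ and $J\mathbf 1=\mathbf 1$ give

$$A^Ty+s=a'\mathbf 1\quad\Longrightarrow\quad A(Js)=a'A\mathbf 1.\tag{11}$$

## 3 One call unbalances at most one more pair

Let $V_k$ be the space of triples $(x,y,s)$ with $x\in L_k$, $Js\in L_k$ and $A^Ty+s\in\mathbb R\mathbf 1$.

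**Lemma 3.1** (Propagation)**.** *Use the data (5) and let $0\le k<p$. If $(x,y,s)\in V_k$ and $x,s>0$, then the solution of (2) lies in $V_{k+1}$.*

*Proof.* The residuals $r_p$ and $r_d$ are multiples of $A\mathbf 1$ and $\mathbf 1$. Hence $\Delta x\in L$ and $A^T\Delta y+\Delta s\in\mathbb R\mathbf 1$, and (11) gives $J\Delta s\in L$.

On the pairs $i>k$, the vectors $x$ and $s$ take the constant values $x_n>0$ and $s_n>0$. Put $d=s_n\Delta x\in L$ and $d'=x_nJ\Delta s\in L$. The last equation of (2) says that $d+Jd'$ is constant on these pairs. So, for $i>k$, the averages of $d+d'$ are all equal and the imbalances of $d-d'$ vanish. The first fact gives $d+d'\in L_{k+1}$ by (10), and the second gives $d-d'\in L_k$. Thus $d,d'\in L_{k+1}$. ∎

The start lies in $V_0$, and the spaces $V_k$ increase with $k$. Each $V_k$ is the product of a subspace for $x$ and a subspace for $(y,s)$, so unequal step lengths do not lead out of it. By induction, **all segments of a run with $K<p$ calls lie in $V_K$.**

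## 4 A balanced pair controls the mean

By (8), the mean of $z$ differs from $a$ only through the first imbalance. We bound it by following the ratio $\sqrt{m_j}\,|u_j|/W_j$ back from a pair where it is zero.

**Lemma 4.1** (Mean estimate)**.** *Let $0\le k\le n/4$. If $z\in L_k$, $z\ge0$ and $Az=aA\mathbf 1$, then*

$$|\bar z-a|\le\tanh\!\Big(\frac{2k}{\sqrt n}\Big)\,\bar z.$$

*Proof.* Put $\gamma=2/\sqrt n$ and $\varphi_j=\tanh\big((k+1-j)\gamma\big)$. We show by downward induction that

$$\sqrt{m_j}\,|u_j|\le\varphi_jW_j\qquad(j=k+1,k,\dots,1).\tag{12}$$

For $j=k+1$ both sides are zero. Let $j\le k$, and abbreviate $m=m_j$, $\delta=1/\sqrt m$ and $\varphi=\varphi_{j+1}\in[0,1)$. By (9) and the induction hypothesis,

$$mw_j-W_j\le\sqrt m\,\varphi\,W_{j+1}=\sqrt m\,\varphi\,(W_j-w_j).$$

Solving for $w_j$ and using $|u_j|\le w_j$ gives

$$\sqrt m\,|u_j|\le\sqrt m\,w_j\le\frac{\delta+\varphi}{1+\delta\varphi}\,W_j.\tag{13}$$

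Since $m\ge n/4+1=\gamma^{-2}+1$ and $\gamma\le\sinh\gamma$, we have $\delta\le\gamma/\sqrt{1+\gamma^2}\le\tanh\gamma$. The fraction in (13) increases with $\delta$, and at $\delta=\tanh\gamma$ it equals $\varphi_j$ by the addition formula. As $W_j\ge0$, this proves (12).

Finally, (8) and the case $j=1$ give $p\,|\bar z-a|=\sqrt p\,|u_1|\le\varphi_1W_1=\varphi_1\,p\bar z$. ∎

## 5 Crossing the target level: proof of Theorem 1.1

Suppose $Ax=aA\mathbf 1$ and $A^Ty+s=a'\mathbf 1$. Then $x-a\mathbf 1\in\ker A$ is orthogonal to $s-a'\mathbf 1=-A^Ty$. Expanding the inner product and dividing by $n$ gives

$$\mu+aa'=a'\bar x+a\bar s.\tag{14}$$

**Part (a).** The triple $(\lambda\mathbf 1,0,\lambda\mathbf 1)$ is strictly feasible. By LP duality there is an optimal triple, and it has $\mu=0$. Apply (14) to it with $a=a'=\lambda$. The nonnegative coordinates of $x^*$ and $s^*$ then add up to $n\lambda<1$, so each is at most $1$. At the start, $x^0\circ s^0=\mathbf 1$, $r_p^0=(1-\lambda)A\mathbf 1\ne0$ and $r_d^0=(1-\lambda)\mathbf 1\ne0$.

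**Part (b).** Assume $K\le n/4$. Along the segments of the run, $\mu$ varies continuously from $1$ to a value at most $\varepsilon$. Choose a point $(x,y,s)$ on them with $\mu=\varepsilon$. It satisfies (4), and by Section 3 it lies in $V_K$. Define $a$ and $a'$ by $Ax=aA\mathbf 1$ and $A^Ty+s=a'\mathbf 1$, and put $\tau=\tanh(2K/\sqrt n)<1$.

By (11), Lemma 4.1 applies to both $x$ and $Js$. It yields $a\ge(1-\tau)\bar x>0$ and $a'\ge(1-\tau)\bar s>0$. The right side of (14) is therefore at most $2aa'/(1-\tau)$, and so

$$\varepsilon\le\frac{1+\tau}{1-\tau}\,aa'=e^{4K/\sqrt n}\,aa'.\tag{15}$$

The residuals at this point are $r_p=(a-\lambda)A\mathbf 1$ and $r_d=(a'-\lambda)\mathbf 1$. Since $\|A\mathbf 1\|_2=\|\mathbf 1\|_2=\sqrt n$, condition (4) says that the root mean square of $a-\lambda$ and $a'-\lambda$ is at most $(1-\lambda)\varepsilon$. The same bound then holds for their mean, whence

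$$\sqrt{aa'}\le\frac{a+a'}2\le\lambda+(1-\lambda)\varepsilon=\varepsilon\Big(1+\frac{1-\varepsilon}{8n}\Big)\le\varepsilon^{\,1-1/(8n)}.\tag{16}$$

The last step uses $1-\varepsilon\le\log(1/\varepsilon)$ and $1+t\le e^t$. Substituting (16) into (15) and taking logarithms gives

$$\frac{4K}{\sqrt n}\ge\Big(1-\frac1{4n}\Big)\log\frac1\varepsilon.$$

This is (6). The strict bound with $\sqrt n/8$ follows because the right side is positive. ∎

## 6 Extensions and limits

Nothing in this section is needed for Theorem 1.1.

### 6.1 The exact product

In step $j$ of Lemma 4.1 one may use $\gamma_j=\operatorname{artanh}(1/\sqrt{m_j})$ in place of $\gamma$. The lemma then holds for every $k<p$, with the factor $\tau=\tanh(\gamma_1+\dots+\gamma_k)$. At a point of $V_k$ with $x,s>0$, identity (14) gives

$$|\mu-aa'|=|a'(\bar x-a)+a(\bar s-a')|\le\tau(\mu+aa').$$

Equivalently,

$$R_k\le\frac{\mu}{aa'}\le\frac1{R_k},\qquad R_k=\frac{1-\tau}{1+\tau}=\prod_{j=1}^k\frac{\sqrt{m_j}-1}{\sqrt{m_j}+1}.$$

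This is the two-sided estimate of [1, Lemma 4.2], with weak inequalities. The short induction thus recovers the same product. Our better constant in (6) comes only from a closer estimate of $\gamma_j$.

### 6.2 Other right-hand sides

The proof of Lemma 3.1 uses three properties of the right-hand sides in (2). The first is a multiple of $A\mathbf 1$, the second is a multiple of $\mathbf 1$, and the third is constant on the pairs $i>k$. Any solve with these properties, made at a point of $V_k$ with $x,s>0$, lands in $V_{k+1}$.

This covers the product correctors of [1, Section 8.1]. Bound (6) persists for them provided each solve counts as a call, the accepted path is continuous and obeys (4), and all points are formed from the start by adding linear combinations of computed directions.

### 6.3 What is not claimed

The result is an exact-arithmetic statement about the directions and updates specified above. It says nothing about inexact solves, general vector-valued centering, or other algorithms for linear programming. The instance depends on $\varepsilon$, and the bound stops growing at order $n$.

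Condition (4) cannot be imposed at the iterates alone. From the start, $\theta=2\lambda-1$ gives $\Delta x=\Delta s=(\lambda-1)\mathbf 1$ and $\Delta y=0$. A unit step reaches the feasible point $(\lambda\mathbf 1,0,\lambda\mathbf 1)$, where $\mu=\lambda^2<\varepsilon$.

## 7 Relation to earlier work

The theorem, the model and the instance are due to [1]. So is the plan of the proof: each call exposes one more pair, positivity then bounds $\mu/(aa')$, and the residual condition is applied where $\mu=\varepsilon$. Our Lemma 3.1 is the propagation lemma of that note, proved here from the equivalence (10). The note attributes the reverse-Helmert frame to an unpublished report, which we have not seen. We know of no other proof of the theorem, and no statement of [1] is assumed above.

The simplification lies mainly in the positivity estimate. The proof in [1, Lemma 4.1] builds auxiliary sequences in two sign cases, derives two linear recurrences with slack terms, and combines their solutions into a weighted-sum certificate. Further arguments show that $a,a'>0$ and convert the resulting product into a bound on $K$. Inequality (13) corresponds to the quotient of those two recurrences, but it follows directly from one row of $A$ and $|u_j|\le w_j$. Iterating it gives the exponential bound and the positivity of $a,a'$ together. Working with the rows of $A$ also removes the need for a null-space basis and for tracking residual factors.

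Earlier lower bounds for long-step primal-dual methods, of order $n^{1/3}$, are due to Todd [2] and Todd and Ye [3]. The model of [1] is designed to include the infeasible-start method of Monteiro and O'Neal [4]. Revealing one coordinate per call is the zero-chain principle of first-order complexity theory [5, 6]. The map $\varphi\mapsto(\delta+\varphi)/(1+\delta\varphi)$ is familiar from Schur's algorithm [7], although we use no result from that theory.
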